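# Necessary and Sufficient Conditions for Transferability of coVariance Neural Networks and Application to Sparse Covariance Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

coVariance neural networks (VNNs) are graph convolutional networks whose graph is a sample covariance matrix. They are known to transfer between datasets of different dimensionalities when the covariance matrices are dense discretizations of a smooth graphon. In this paper, we give conditions for transfer that are both necessary and sufficient. For standardized Gaussian data with non-dense covariance matrices, and sample sizes of the order of the effective rank, all VNNs are transferable if and only if the homomorphism densities of the covariance matrices converge and the ratio of effective rank to sample size converges. For dense covariance matrices, we prove a converse to the graphon theorem for arbitrary sub-Gaussian data: transferability at infinitely many sample sizes forces convergence in cut distance. Both converses rely on the sampling noise in the covariance matrix. An explicit example of rank 16 shows that they fail when the VNN is given the exact covariance matrix.

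## 1 Introduction

The same phenomenon is often recorded with different numbers of features $m$, as when a brain is parcellated by several atlases or a sensor array is enlarged. A coVariance neural network (VNN) [1] filters a data point with polynomials of a sample covariance matrix, so one set of parameters can be used for every $m$. Sihag, Mateos, McMillan and Ribeiro [2] proved that the outputs at two resolutions are close if the covariance matrices converge to a Lipschitz graphon, the signals are Lipschitz and the filters are band-limited.

That work leaves three questions open.

1. It uses the cut distance to explain why transfer succeeds within one atlas and degrades between atlases. A sufficient condition cannot explain a failure. Is convergence in cut distance necessary?
2. Graphons describe only dense matrices, and [2] lists sparse covariance matrices as a future direction. What replaces the graphon?
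3. Its experiments estimate matrices of size up to $500\times500$ from 95 samples. What happens when the sample covariance matrix is not close to its mean?

The theory of graph neural networks (GNNs) suggests a negative answer to the first question. With constant inputs, message passing cannot distinguish two regular graphs of equal size and degree, however far apart they are in cut distance. A VNN differs in that its input and its graph are drawn from the same distribution. We show that this reverses the answer.

**Contributions:** Our results are as follows.

- **Sparse and intermediate covariance matrices.** We characterize transferability for Gaussian data when each feature is appreciably correlated with $o(m)$ others and the estimation error is comparable to the covariance matrix itself (Theorem 1). The main step shows that a VNN can extract new independent data points from its own sample covariance matrix and use them to count subgraphs of the ensemble covariance matrix.
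- **Necessity of cut convergence.** In the dense case, transferability at infinitely many sample sizes implies convergence in cut distance. We assume only a tail bound on the data. For standardized Gaussian data the two properties are equivalent (Theorem 2).
- **Role of sampling noise.** We construct two different covariance graphons on which every VNN has the same output distribution (Theorem 3). Hence, neither converse survives the usual idealization of replacing the sample covariance matrix by its mean.

**Related Literature.** Sufficient conditions for transferability of GNNs are known for graphons [3, 4], for graphops [5] and in an abstract setting [6]. For VNNs, the theorem of [2] is surveyed in [7] and extended to time series in [8], again as a sufficient condition for dense ensemble covariance matrices. Sparse VNNs are studied in [9] with respect to stability at a fixed dimension.

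The closest converse is due to Böker et al. [10]. They show that agreement of all message passing networks corresponds to fractional isomorphism, which is much weaker than agreement in cut distance. Higher-order architectures recover the cut topology [11]. Independent random node features increase expressive power [12], although limits appear across graph sizes [13]. Counting subgraphs through moments of random inputs is an idea of Kanatsoulis and Ribeiro [14]. In our setting no randomness can be injected, and the network receives a single data point.

Our densities are a weighted version of those of Frenkel [15]. That graph polynomials of a matrix determine iterative algorithms run on it is the theme of traffic theory [16]. Our sufficiency proof combines this principle with the Gaussian conditioning method of [17, 18]. The example in Theorem 3 uses the two Clifford systems behind the noncongruent isoparametric hypersurfaces of Ferus, Karcher and Münzner [19]. To our knowledge, the converses and this use of Clifford systems are new.

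## 2 coVariance Neural Networks

For each $m$ in an infinite set of dimensions, let $x\in\mathbb R^m$ be a random vector with ensemble covariance matrix $C=C_m$. Let $x_1,\dots,x_n$ be $n=n_m\ge2$ further independent copies, with sample mean $\bar x$. Given a deterministic scale $d=d_m$, define

$$
\hat C=\frac1{n-1}\sum_{a=1}^n(x_a-\bar x)(x_a-\bar x)^{\mathsf T},\qquad S=\frac Cd,\qquad \hat S=\frac{\hat C}d,\qquad r=\frac md .
$$

The graphon scaling is $d=m$. Matrices with boundedly many nonzero entries per row have $d=1$.

### 2.1 Architecture

**Definition 1 (VNN).** Let $\sigma$ be the ReLU function and $X_0=x$. An $L$-layer VNN computes

$$
X_\ell=\sigma\Big(\sum_{k=0}^{k_\ell}\hat S^kX_{\ell-1}H_{\ell k}+\mathbf 1c_\ell^{\mathsf T}\Big),\qquad \ell=1,\dots,L,
$$

where the filter taps $H_{\ell k}$ and the biases $c_\ell$ do not depend on $m$. Its readout $\hat y_m$ is the mean of all entries of $X_L$.

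### 2.2 Transferability of VNNs

**Informal Problem Statement.** We seek the sequences of datasets along which every VNN eventually behaves in the same way, regardless of how it was trained.

**Formal Problem Statement.** A sequence of datasets is *transferable* if $\hat y_m$ converges in distribution as $m\to\infty$ for every VNN. We aim to characterize such sequences through $C_m$ and $n_m$.

This definition presumes no correspondence between the features of different datasets. It also controls feature-level outputs. In the settings below, it implies that the empirical distribution of the rows of $[x,X_L]$ converges (Lemma 2). Feature-level mean squared errors therefore converge as well.

**Definition 2 (Homomorphism density).** For a connected loopless multigraph $F$ with $v$ vertices,

$$
t(F,C)=\frac1{m\,d^{\,v-1}}\sum_{\phi:V(F)\to[m]}\ \prod_{ab\in E(F)}C_{\phi(a)\phi(b)} .
$$

These densities interpolate between those that define local convergence of sparse graphs and those that define graphon convergence [15]. We use two assumptions on matrices with unit diagonal.

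- **A1.** (Row sparsity) For some $q\in(0,1)$ and $K$, we have $\max_i\sum_j|C_{ij}|^q\le Kd$ for all $m$.
- **A2.** (Nondegenerate scale) For some $\kappa>0$, we have $\|C\|_{\mathsf F}^2\ge\kappa md$ for all $m$.

A1 is the sparsity class of Bickel and Levina [20]. It bounds the absolute row sums of $S$ by $K$, and summing along a spanning tree gives $|t(F,C)|\le K^{v-1}$. The two assumptions give $\kappa d\le\|C\|\le Kd$. Thus, $r$ has the order of the effective rank $\operatorname{tr}(C)/\|C\|$, and equals it for the admissible choice $d=\|C\|$.

**Theorem 1 (Transferability for non-dense covariance matrices).** *Let $x\sim N(0,C_m)$, where $C_m$ has unit diagonal and satisfies A1 and A2. Suppose that $r\to\infty$ and that $\gamma_m=r/n$ is bounded.*

*(a) If $\gamma_m$ converges and $t(F,C_m)$ converges for every $F$, the sequence is transferable. The limiting outputs depend only on these limits.*

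*(b) Conversely, if the sequence is transferable and $\inf_m\gamma_m>0$, then $\gamma_m$ converges and $t(F,C_m)$ converges for every $F$.*

*Proof.* See Appendices B and C. ∎

Theorem 1 shows that $\lim\gamma_m$ and the limiting densities are a complete set of invariants for VNNs in this regime. In particular, a change in the population can never be compensated by a change in the sample size.

For the dense case, we identify a matrix with its step function on $[0,1]^2$, using equal intervals. The cut norm is $\|W\|_\square=\sup_{A,A'}|\int_{A\times A'}W|$. The cut distance $\delta_\square$ is the infimum of the cut norm of the difference over all couplings of the two underlying spaces [21, 22].

**Theorem 2 (Transferability for dense covariance matrices).** *Let $d=m$.*

*(a) Let $x$ have any distribution whose entries satisfy $\mathbb E\exp([x]_i^2/B)\le2$, with $B$ independent of $m$ and $i$. If the sequence is transferable for infinitely many fixed sample sizes $n$, then $C_m$ converges in cut distance.*

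*(b) Let $x\sim N(0,C_m)$, where $C_m$ has unit diagonal and converges in cut distance. Then the sequence is transferable for every fixed $n$, for every sequence $n\to\infty$, and with $S$ in place of $\hat S$.*

*Proof.* See Appendix D. ∎

Part (a) allows arbitrary means and variances, rough signals and repeated eigenvalues. It turns agreement of scalar predictions into an alignment of the features under which the covariance matrices nearly coincide. This justifies the use of the cut distance as a diagnostic in [2].

**Theorem 3 (Failure of the converses without sampling noise).** *There are covariance matrices $C_m$ with unit diagonal and rank at most $16$ that do not converge in cut distance, although the data $N(0,C_m)$ with $d=m$ are transferable when $S$ replaces $\hat S$ and whenever $n\to\infty$. Moreover, the condition $\inf_m\gamma_m>0$ cannot be removed from Theorem 1(b).*

*Proof.* See Appendix E. ∎

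> **Mathematical Foundations of the Converses.** Let $f$ be a suitably normalized entrywise function of $x$. In the setting of Theorem 1, $\hat Sf$ is close to $Sf+\sqrt{\gamma_m}\,\xi$, where $\xi$ is a new data point. If $f$ is concentrated on rare values of $x$, then $Sf$ is negligible on most features, while $\xi$ is spread over all of them. Clipping therefore isolates $\xi$. Each data point obtained in this way adds one edge to the computation tree of the network, so the network can count graphs with cycles.
>
> In the dense case, a VNN can recover the eigenvectors of $\hat S$ that have simple eigenvalues and overlap with $x$. An arbitrarily small reweighting of the population gives all leading eigenvectors these properties. A sample resembles that reweighting exponentially more often than it resembles a population with a different graphon.

## 3 Application: Stationary Processes

Consider $C_{ij}=e^{-|i-j|/d}$, a stationary process observed at $m$ points with correlation length $d\ge1$. Here $r=m/d$ is the length of the record in correlation lengths.

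If $d=m$, the matrices converge to the graphon $e^{-|u-v|}$. By Theorem 2, the grid can be refined indefinitely at a fixed sample size.

If $d=o(m)$, the graphon limit is zero and carries no information, but A1 and A2 hold. The densities converge to lattice sums when $d$ is constant, and to the corresponding integrals when $d\to\infty$. In either case, for $n$ of order $r$, Theorem 1 shows that VNNs are transferable exactly when $r/n$ converges. A record that is twice as long thus calls for twice as many samples. Using four times as many also changes the limiting outputs of some VNN.

## 4 Discussion

Stability results for VNNs treat the difference between $\hat C$ and $C$ as an error to be bounded. Theorems 1–3 show that it also carries information. It lets a VNN distinguish populations that no VNN on the exact covariance matrix can distinguish, and this is why convergence of the covariance matrices is necessary for transfer.

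Our results are asymptotic and give no rates. They concern all VNNs together, so a particular trained model may transfer under weaker conditions. We normalize by a deterministic scale, whereas the experiments in [2] use the largest sample eigenvalue. Theorem 1 requires standardized Gaussian features. In its regime the readout has a deterministic limit, so it is mainly relevant to feature-level tasks. We do not know whether a single fixed sample size suffices in Theorem 2(a).

## Appendix A: Preliminaries

On $\mathbb R^m$ we use the inner product $\langle u,v\rangle=u^{\mathsf T}v/m$ and its norm. The operator $u\otimes v$ maps $w$ to $u\langle v,w\rangle$. We write $u\approx v$ if $\|u-v\|\to0$ in probability. Products of vectors and functions of vectors are entrywise.

An *$M$-expression* is a vector obtained from given inputs by finitely many operations $h\mapsto Mh$ and $(h_1,\dots,h_j)\mapsto\psi(h_1,\dots,h_j)$, where each $\psi:\mathbb R^j\to\mathbb R$ is Lipschitz. The list of operations does not depend on $m$. A *probe* is an $\hat S$-expression in $x$. Every column of a VNN layer is a probe.

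**Lemma 1 (Expressions in the ensemble covariance).** *Suppose that $C_m$ has unit diagonal, satisfies A1 and has convergent densities. Let $\xi_0,\dots,\xi_k$ be independent $N(0,C)$ vectors. Let $\mathcal A$ be generated from the $S$-expressions in these vectors by linear combinations, products and multiplication by $S$.*

*(i) Every $h\in\mathcal A$ has $|h|_p:=\sup_{m,i}(\mathbb E|[h]_i|^p)^{1/p}<\infty$ for all $p\ge1$.*

*(ii) If $r\to\infty$, then $\langle\mathbf 1,h\rangle$ converges in $L^2$ to a constant determined by the limiting densities.*

*(iii) If $r=1$, the means of any finitely many $S$-expressions converge jointly in distribution.*

*Proof.* A1 gives $|Sh|_p\le K|h|_p$. Hence, every $S$-expression satisfies $|h|_p=O(\sqrt p)$, and (i) follows from Hölder's inequality.

A *polynomial expression* is built from $\mathbf 1$ and the inputs by linear combinations, products and $S$. Call $h$ *approximable* if it is a $|\cdot|_p$-limit of polynomial expressions for every $p$. These three operations preserve approximability.

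Let $h_1,\dots,h_j$ be approximable $S$-expressions and let $\psi$ be Lipschitz. Given $p$, choose $c>0$ with $|\exp(c\sum_ah_a^2)|_p<\infty$. Polynomials multiplied by $e^{-c|s|^2}$ are dense in $C_0(\mathbb R^j)$. Indeed, if a finite signed measure $\mu$ annihilates them, the Fourier transform of $e^{-c|s|^2}\mu$ is entire with zero Taylor series, so $\mu=0$. Thus, for each $\varepsilon>0$, some polynomial $P$ satisfies $|\psi(s)-P(s)|\le\varepsilon e^{c|s|^2}$ on $\mathbb R^j$. It follows that $\psi(h_1,\dots,h_j)$ is approximable. By induction, so is every element of $\mathcal A$.

The mean of a polynomial expression is a linear combination of terms

$$
\frac1{m\,d^{\,|V(T)|-1}}\sum_{\phi:V(T)\to[m]}\ \prod_{uw\in E(T)}C_{\phi(u)\phi(w)}\prod_{(u,a)}[\xi_a]_{\phi(u)},
$$

where $T$ is a tree and $(u,a)$ runs over a list of vertices with labels. By Wick's formula, the expectation of a product of $J$ such terms is a sum over pairings of equal labels. Each pair adds an edge, and loops have weight $1$. A pairing that produces components $F_1,\dots,F_c$ contributes $r^{c-J}\prod_it(F_i,C)$.

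Hence, all joint moments converge, and variances are $O(1/r)$. Approximation gives (ii). It also gives convergence of the joint moments in (iii). These determine the limit because the means of $S$-expressions are uniformly sub-Gaussian. ∎

**Lemma 2 (From readouts to probes).** *Suppose that $\|\hat S\|=O_P(1)$ and that every probe $h$ satisfies $h\approx h^\circ$ for some $h^\circ$ with $\langle\mathbf 1,(h^\circ)^4\rangle=O_P(1)$. If the sequence is transferable, then for any probes $h_1,\dots,h_j$ the empirical distribution of the rows of $[h_1,\dots,h_j]$ converges in distribution in the Wasserstein space $\mathcal W_2(\mathbb R^j)$.*

*Proof.* The column means of $X_L$ are nonnegative. Rescaling the last layer realizes each nonnegative combination of them as a readout. By Laplace transforms, they converge jointly in distribution.

We claim that for each probe $h$ and $\varepsilon>0$, some linear combination $\tilde h$ of the final columns of a VNN satisfies $\limsup_m\mathbb P(\|h-\tilde h\|>\varepsilon)\le\varepsilon$. We induct on the operations. VNNs can be run in parallel and lengthened, since $s=\sigma(s)-\sigma(-s)$. Multiplication by $\hat S$ preserves the claim because $\|\hat S\|=O_P(1)$.

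For a Lipschitz $\psi$, choose a compactly supported continuous piecewise affine $\tilde\psi$ that is close to $\psi$ on a large cube and satisfies $|\tilde\psi|\le|\psi|+1$. The fourth moment bound makes the error of this replacement small with high probability. Every continuous piecewise affine function with finitely many pieces is computed exactly by a ReLU network [23]. Since $\tilde\psi$ is Lipschitz, we may then replace its arguments by sufficiently accurate approximations. This proves the claim.

Consequently, the means of probes converge jointly in distribution. These include the integrals of all bounded Lipschitz functions against the empirical distribution. The fourth moment bound gives tightness in $\mathcal W_2$, and these integrals identify the limit. ∎

## Appendix B: Proof of Theorem 1(a)

Let $\gamma_m\to\gamma$ and $N=n-1$, so that $N\to\infty$. We may write $\hat S=XX^{\mathsf T}/(Nd)$, where $X$ has $N$ independent $N(0,C)$ columns. Gordon's inequality $\mathbb E\|X\|\le\sqrt{N\|C\|}+\sqrt{\operatorname{tr}C}$ and Gaussian concentration [24] give

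$$
\|\hat S\|^{1/2}\le\sqrt K+\sqrt\gamma+o_P(1). \tag{1}
$$

We reveal $X$ gradually, enlarging the probability space as needed. A *state of order $j$* consists of a $\sigma$-field $\mathcal G$ and $\mathcal G$-measurable vectors with the following properties:

- $\xi_0=x,\xi_1,\dots,\xi_j$ are independent $N(0,C)$ vectors.
- $f_1,\dots,f_j$ satisfy $\langle f_a,Sf_{a'}\rangle=\delta_{aa'}$. In particular, $\|Sf_a\|^2\le K$.
- $b_a\approx Sf_a+\sqrt\gamma\,\xi_a$ for $1\le a\le j$.
- We have $\hat S=\sum_{a=1}^jb_a\otimes b_a+YY^{\mathsf T}/(Nd)$ for some matrix $Y$. Given $\mathcal G$, its $N-j$ columns are independent copies of $\Pi_j\xi$, where $\xi\sim N(0,C)$ and $\Pi_j=I-\sum_{a=1}^jSf_a\otimes f_a$.

The state of order $0$ has $\mathcal G$ generated by $x$, and $Y=X$.

**Lemma 3 (One multiplication by $\hat S$).** *Given a state of order $j$, let $h$ be $\mathcal G$-measurable with $\|h\|=O_P(1)$. Put $h'=h-\sum_a\langle Sf_a,h\rangle f_a$, and suppose that $\langle h',Sh'\rangle^{1/2}$ converges in probability to a constant $\beta$. If $\beta>0$, the state extends to order $j+1$, and $f_{j+1}=h'/\langle h',Sh'\rangle^{1/2}$ with probability tending to one. In all cases,*

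$$
\hat Sh\approx Sh+\sqrt\gamma\,\beta\,\xi_{j+1}+\sum_{a=1}^j\Big[\sqrt\gamma\,\langle Sf_a,h\rangle\,\xi_a+\langle\xi_a,h\rangle\big(\sqrt\gamma\,Sf_a+\gamma\,\xi_a\big)\Big], \tag{2}
$$

*where the second term is absent if $\beta=0$.*

*Proof.* Write $R=YY^{\mathsf T}/(Nd)$. Since $Y^{\mathsf T}f_a=0$, we have $Rh=Rh'$.

Suppose that $\beta=0$. We have $\mathbb E[\langle h',Rh'\rangle\mid\mathcal G]\le\langle h',Sh'\rangle$ and $\|Rh'\|^2\le\|\hat S\|\langle h',Rh'\rangle$. Hence, $Rh\approx0$. Likewise $Sh'\approx0$. Expanding $\sum_ab_a\langle b_a,h\rangle$ gives (2).

Suppose that $\beta>0$, and define $f_{j+1}$ as stated. On the negligible event $\langle h',Sh'\rangle=0$, choose any admissible vector, which is possible since $\operatorname{rank}C\ge r/K$. For $\xi\sim N(0,C)$ and fixed $f$, we have $\mathbb E[\xi\langle f,\xi\rangle]=Sf/r$. Therefore, given $\mathcal G$, the variables $\sqrt r\langle f_a,\xi\rangle$ with $a\le j+1$ are independent standard normals and are independent of $\Pi_{j+1}\xi$. It follows that

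$$
Y=r^{-1/2}Sf_{j+1}\,\zeta^{\mathsf T}+Y',
$$

where $\zeta$ is standard normal in $\mathbb R^{N-j}$. Given $\mathcal G$ and $\zeta$, the columns of $Y'$ are independent copies of $\Pi_{j+1}\xi$.

Multiply on the right by an orthogonal matrix, depending on $\zeta$, that turns $\zeta^{\mathsf T}$ into $(|\zeta|,0,\dots,0)$. This changes neither $YY^{\mathsf T}$ nor the conditional law of $Y'$. Let $\xi_{j+1}$ be the first column of the rotated $Y'$ plus $r^{-1/2}\sum_{a\le j+1}g_aSf_a$, with new standard normals $g_a$. Then $\xi_{j+1}\sim N(0,C)$ is independent of $\mathcal G$, and it differs from that column by $o_P(1)$.

Let $b_{j+1}$ be $\sqrt{r/N}$ times the first column of the rotated $Y$. Since $|\zeta|^2/N\to1$, we have $b_{j+1}\approx Sf_{j+1}+\sqrt\gamma\,\xi_{j+1}$. Adjoin $\zeta$ and $\xi_{j+1}$ to $\mathcal G$, and let the remaining columns form the new $Y$. This is a state of order $j+1$.

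With probability tending to one, $h$ lies in the span of $f_1,\dots,f_{j+1}$, so $\hat Sh=\sum_{a\le j+1}b_a\langle b_a,h\rangle$. Finally, $\langle Sf_{j+1},h\rangle\to\beta$, and $\langle\xi_{j+1},h\rangle$ has conditional variance $\langle h,Sh\rangle/r\to0$. Expanding gives (2). ∎

We now show by induction that every probe, and every $f_a$ created in computing it, is $\approx$ an $S$-expression in $\xi_0,\xi_1,\dots$ whose operations depend only on $\gamma$ and the limiting densities. Lipschitz maps preserve this property. If a probe is $\approx$ the expression $h$, then by (1) its image under $\hat S$ is $\approx\hat Sh$. All inner products in Lemma 3 converge to constants by Lemma 1(ii), so (2) supplies the next expression.

One more application of Lemma 1(ii) proves Theorem 1(a). Together with Lemma 1(i), the argument also verifies the hypotheses of Lemma 2. ∎

## Appendix C: Proof of Theorem 1(b)

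The ratios $\gamma_m$ and the densities are bounded. By a diagonal argument, it suffices to take two subsequences with limits $(\gamma,t)$ and $(\gamma',t')$ and show that these limits agree. Apply Lemma 2 to the union of the two subsequences. By Appendix B, the means and inner products of probes converge to constants, and these constants are the same along both.

Throughout, $g$ is a standard normal variable.

**Step 1: Functions concentrated on rare values.** For bounded Lipschitz $\varphi$ and $\psi$, let

$$
\mathcal B(\varphi,\psi)=\lim_m\langle\varphi(x),S\psi(x)\rangle .
$$

Given $x$, the quantity $\langle\varphi(x),\hat S\varphi(x)\rangle$ is distributed as $\langle\varphi(x),S\varphi(x)\rangle\chi^2_N/N$. Hence, the form $\mathcal B$ is the same along both subsequences. A1 gives

$$
|\mathcal B(\varphi,\psi)|\le K\|\psi\|_\infty\,\mathbb E|\varphi(g)|. \tag{3}
$$

Let $\hat\varphi_l$ be the coefficients of $\varphi$ in the orthonormal Hermite basis. Then

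$$
\mathbb E\langle\varphi(x),S\varphi(x)\rangle=\sum_{l\ge0}\hat\varphi_l^{\,2}\,\frac1{md}\sum_{i,j}(C_{ij})^{l+1}.
$$

Every term is nonnegative by the Schur product theorem. The term $l=1$ and A2 give $\mathcal B(\varphi,\varphi)\ge\kappa(\mathbb E[g\varphi(g)])^2$.

Take $\varphi(s)=\min(e^{\theta s-\theta^2/2},M)$. Then $\mathbb E|\varphi(g)|\le1$, while $\mathbb E[g\varphi(g)]\to\theta$ as $M\to\infty$. So $\mathcal B(\varphi,\varphi)$ can be made arbitrarily large. By (3), the products of $\varphi$ with any previously chosen bounded functions stay bounded. The Gram–Schmidt procedure therefore yields, for any $k$ and $\delta>0$, bounded Lipschitz functions $\varphi_1,\dots,\varphi_k$ with

$$
\mathcal B(\varphi_a,\varphi_{a'})=\delta_{aa'},\qquad \mathbb E|\varphi_a(g)|<\delta .
$$

**Step 2: Extracting new data points.** Along either subsequence, apply Lemma 3 to $\varphi_1(x),\dots,\varphi_k(x)$ in turn. Each time $\beta=1$, and the inner products in (2) tend to zero. We obtain a state of order $k$ with

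$$
f_a\approx\varphi_a(x),\qquad \hat S\varphi_a(x)\approx S\varphi_a(x)+\sqrt\gamma\,\xi_a .
$$

Let $\operatorname{clip}_M$ be the projection onto $[-M,M]$, and define the probes $\eta_a=\operatorname{clip}_M(\hat S\varphi_a(x))$. We have

$$
|\operatorname{clip}_M(s+s')-\operatorname{clip}_M(s')|^2\le2M|s|,\qquad \langle\mathbf 1,|S\varphi_a(x)|\rangle\le K\delta+o_P(1).
$$

Given $\varepsilon>0$, choose $M$ large and then $\delta$ small. With probability tending to one,

$$
\|\eta_a-\sqrt\gamma\,\xi_a\|\le\varepsilon,\qquad a=1,\dots,k. \tag{4}
$$

The same probes satisfy (4) with $\gamma'$ along the second subsequence. Since $\|\xi_1\|\to1$ and $\|\eta_1\|$ has a common limit, we get $|\sqrt\gamma-\sqrt{\gamma'}|\le2\varepsilon$. Hence, $\gamma=\gamma'>0$.

**Step 3: Counting with the exact data points.** Let $F$ have a rooted spanning tree $T$ in which every edge has at least two further parallel copies in $F$. Index the edges outside $T$ by $1,\dots,k$, and start from the state of Step 2. Visit each vertex $w$ after its children, and define the polynomial expressions

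$$
p_w=\prod_{e\notin T,\ e\ni w}\xi_e\ \prod_{u\text{ child of }w}z_u,\qquad z_w=Sp_w+\sqrt\gamma\,\beta_w\,\xi^w .
$$

Here $z_w$ is needed only for non-root $w$, and $\beta_w^2=\lim\langle p_w,Sp_w\rangle$. The vector $\xi^w$ is the new vector supplied by Lemma 3 for $h=p_w$, and it is omitted if $\beta_w=0$. We claim that

$$
\hat Sp_w\approx z_w. \tag{5}
$$

It suffices to show that all inner products in (2) tend to zero. Inductively, each existing $f_a$ is $\approx\varphi_a(x)$, or is $\approx p_u/\beta_u$ for an earlier vertex $u$.

Let $e$ and $e'$ be two non-tree copies of the edge from $w$ to its parent. The expression $p_w$ is odd in $\xi_e$ and odd in $\xi_{e'}$. No earlier $p_u$ involves either vector, because the subtree of $u$ contains neither $w$ nor its parent. Changing the sign of $\xi_e$ shows that

$$
\mathbb E\langle S\varphi_a(x),p_w\rangle=\mathbb E\langle Sp_u,p_w\rangle=0 .
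$$

For any existing vector $\xi_a$, at least one of $\xi_e,\xi_{e'}$ is different from it. Changing the sign of that one gives $\mathbb E\langle\xi_a,p_w\rangle=0$. By Lemma 1(ii), all these inner products tend to zero. This proves (5), and also shows that the newly created $f$ is $\approx p_w/\beta_w$.

At the root $o$, each vector $\xi^w$ occurs at most once in each monomial of $p_o$. Monomials containing any $\xi^w$ thus have mean zero. In the remaining monomial, each $\xi_e$ occurs exactly at the two ends of $e$. Therefore,

$$
\mathbb E\langle\mathbf 1,p_o\rangle=t(F,C). \tag{6}
$$

**Step 4: Counting with probes.** We claim that for every $w$ and $\varepsilon_1>0$ there are $\varepsilon>0$ and an $\hat S$-expression $\tilde p_w$ in $\eta_1,\dots,\eta_k$ with the following property. Whenever the $\eta_a$ are chosen as in (4), we have $\|\tilde p_w-p_w\|\le\varepsilon_1$ with probability tending to one along both subsequences.

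The empirical moments of the factors $\xi_e$ and $z_u$ of $p_w$ converge to constants that do not depend on the choice of the $\varphi_a$. Hence, clipping all factors at a sufficiently high level changes their product by less than $\varepsilon_1/2$. The product of clipped factors is a Lipschitz function. Define $\tilde p_w$ by applying this function to $\eta_e/\sqrt\gamma$ and $\hat S\tilde p_u$. By (1), (4), (5) and induction, these arguments can be made as close as needed to $\xi_e$ and $z_u$. This proves the claim.

The probe $\tilde p_o$ has the same limiting mean along both subsequences. By (6) and Lemma 1(ii), $|t(F)-t'(F)|\le2\varepsilon_1$. Thus, $t(F)=t'(F)$ for every $F$ considered in Step 3.

**Step 5: Arbitrary multigraphs.** The polynomial $\pi_J(s)=s(1-(1-s^2)^J)$ has only terms of degree at least three. On $[-1,1]$,

$$
|\pi_J(s)|\le|s|,\qquad |s-\pi_J(s)|\le\varepsilon_J|s|^q,\qquad \varepsilon_J:=\sup_{|s|\le1}|s|^{1-q}(1-s^2)^J\to0 .
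$$

Let $F$ be any connected multigraph with $v$ vertices. In Definition 2, replace $C_{ij}$ by $\pi_J(C_{ij})$ on the edges of one spanning tree. The result is a linear combination of densities treated in Step 4. Make the replacement one edge at a time, bound the non-tree edges by $1$, and sum from the leaves using A1. The total change is at most $(v-1)K^{v-1}\varepsilon_J$, uniformly in $m$. Letting $J\to\infty$ gives $t(F)=t'(F)$. ∎

## Appendix D: Proof of Theorem 2

We first show that a small reweighting makes the leading eigenvectors visible from a single data point.

**Lemma 4 (Generic reweighting).** *Let $P$ be a law on $\ell^2$ with finite second moment, whose covariance operator has rank at least $k$. For every $\varepsilon\in(0,1)$, there is a law $Q$ with $|dQ/dP-1|<\varepsilon$ such that the $k$ largest eigenvalues of its covariance operator are simple, and their eigenvectors satisfy*

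$$
P\big(a:\ \langle a,v_j\rangle\ne0\text{ for all }j\le k\big)>0 .
$$

*The density can be taken to be a continuous function of finitely many coordinates.*

*Proof.* Consider the laws $Q$ with $\|dQ/dP-1\|_\infty<\varepsilon/4$, topologized by this norm. Write $\mu$ and $\Gamma$ for the mean and covariance of $Q$, and put $\bar a=a-\mu$. All these operators $\Gamma$ have the same kernel. If $\varphi$ is bounded and $\mathbb E_Q\varphi=0$, the covariance of $(1+s\varphi)Q$ is a polynomial in $s$ with derivative $\mathbb E_Q[\varphi\,\bar a\otimes\bar a]$ at $0$.

Suppose that a positive eigenvalue has an eigenspace $E$ of dimension at least two. The compression of $\bar a\otimes\bar a$ to $E$ has rank at most one and is not almost surely zero. Its traceless part is therefore not almost surely zero, and it has mean zero. So, for some $\varphi$, the compressed derivative is not a multiple of the identity, and first-order perturbation theory splits the eigenvalue. After finitely many steps we reach an open set of laws for which the top $k$ eigenvalues are simple.

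Fix a point $w$ in the support of $P$ with $\Gamma w\ne0$. Such a point exists because $\Gamma\ne0$. We show that, for each $j\le k$, the product $\langle v_j,w\rangle$ cannot vanish on a nonempty open subset.

Suppose that it does. For $Q$ in that subset, let $(\lambda,v)$ be the $j$-th eigenpair, and let $y\perp v$ solve $(\lambda-\Gamma)y=w$. Differentiating $\langle v,w\rangle=0$ gives $\mathbb E_Q[\varphi\langle\bar a,v\rangle\langle\bar a,y\rangle]=0$ for all $\varphi$ as above. Also, $\mathbb E_Q[\langle\bar a,v\rangle\langle\bar a,y\rangle]=\lambda\langle v,y\rangle=0$. Hence,

$$
\langle\bar a,v\rangle\langle\bar a,y\rangle=0\quad\text{almost surely.} \tag{7}
$$

Let $A=\{a:\langle\bar a,v\rangle\ne0\}$ and $s=Q(A)>0$. If $s=1$, then (7) gives $\Gamma y=0$. Thus, $w=\lambda y$ and $\Gamma w=0$, a contradiction.

If $s<1$, let $\Gamma_1$ and $\Gamma_0$ be the conditional covariances on $A$ and $A^c$, and let $\Delta$ be the difference of the conditional means. Then

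$$
\Gamma=s\Gamma_1+(1-s)\Gamma_0+s(1-s)\Delta\otimes\Delta .
$$

We have $\Gamma_0v=0$ and $\langle\Delta,v\rangle=0$, so $\Gamma_1v=\lambda_*v$ with $\lambda=s\lambda_*$. Consequently, small changes of $s$ and small reweightings of $Q(\cdot\mid A^c)$ leave both $v$ and $A$ unchanged. For each such change, (7) gives $\Gamma_1y=0$ and $\langle\Delta,y\rangle=0$, and therefore

$$
\big(s\lambda_*-(1-s)\Gamma_0\big)y=w .
$$

Let $u$ be $\Delta$ or any vector in the range of $\Gamma_1$, so that $\langle u,y\rangle=0$. Varying $s$ shows that $z\mapsto\langle u,(z-\Gamma_0)^{-1}w\rangle$ vanishes on an interval, apart from possible eigenvalues. This function is meromorphic on $\mathbb C\setminus\{0\}$, so it vanishes identically. Letting $z\to\infty$ gives $\langle u,w\rangle=0$. Thus, $\Gamma_1w=0$ and $\langle\Delta,w\rangle=0$.

The last identity holds for every small reweighting of $Q(\cdot\mid A^c)$. So $\langle a,w\rangle$ is almost surely constant on $A^c$, which means that $\Gamma_0w=0$. Again $\Gamma w=0$, a contradiction.

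Shrinking the open set $k$ times gives $Q$ with $\langle v_j,w\rangle\ne0$ for all $j\le k$. Since $w$ lies in the support of $P$, the required probability is positive. Finally, approximate the density in $L^1(P)$ by continuous functions of finitely many coordinates with the same bounds, and renormalize. The covariances converge in norm, so simplicity and the conditions $\langle v_j,w\rangle\ne0$ persist. ∎

**Proof of Theorem 2(a).** The entries of $C_m$ are bounded by $B$, and uniformly bounded symmetric kernels form a compact space under $\delta_\square$ [22]. It suffices to show that any two subsequential limits $W$ and $W'$ are at distance zero. Note that $\|S\|_{\mathsf F}$ is the $L^2$ norm of the step function of $C$. We may assume that it converges to $\omega$ and $\omega'$ along the two subsequences, with $\omega'\le\omega$. If $\omega=0$, both limits vanish. Otherwise, fix $\delta\in(0,\omega)$.

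*Step 1: Concentration.* Jensen's inequality gives $\mathbb E\exp(\|x\|^2/B)\le2$. We use Bernstein's inequality in Hilbert space [25]: an average of $n$ independent centered vectors with uniformly sub-exponential norms exceeds a given level with probability at most $2e^{-c'n}$, where $c'>0$ depends only on the level and the sub-exponential bound. Applied to $x$ and $x\otimes x$, it gives $c>0$ such that, for all $m$ and all large $n$,

$$
\mathbb P(\|\hat S-S\|_{\mathsf F}>\delta)\le e^{-cn}. \tag{8}
$$

*Step 2: Reweighting the first subsequence.* Identify $\mathbb R^m$ with a subspace of $\ell^2$ through an orthonormal eigenbasis of $S$, ordered by decreasing eigenvalue. After passing to a further subsequence, the finite-dimensional marginals of the law $P_m$ of $x$ converge to those of a law $P$. By Fatou's lemma, $P$ is a law on $\ell^2$ with finite second moment.

Let $Q$ have a density with respect to $P$ that is a continuous function of finitely many coordinates and is within $\varepsilon<1/2$ of $1$. Reweight $P_m$ by the same function, and normalize, to obtain $Q_m$. Then $dQ_m/dP_m\le1+2\varepsilon$ for large $m$. The covariance $\Gamma_m$ of $Q_m$ converges entrywise to the covariance $\Gamma_Q$, and $\Gamma_m\preceq2S$. The $J$-th eigenvalue of $S$ is at most $B/J$. If $D_J$ deletes the first $J$ coordinates, then

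$$
\|\Gamma_mD_J\|_{\mathsf F}\le\|\Gamma_m^{1/2}\|_{\mathsf F}\,\|\Gamma_m^{1/2}D_J\|\le2B/\sqrt J .
$$

Hence, $\Gamma_m\to\Gamma_Q$ in Hilbert–Schmidt norm. In particular, $S\to\Gamma_P$ and $\|\Gamma_P\|_{\mathsf F}=\omega$.

Choose $k\le\operatorname{rank}\Gamma_P$ such that the best rank-$k$ approximation of $\Gamma_P$ has error less than $\delta/2$. Apply Lemma 4 with $\varepsilon$ so small that $1+2\varepsilon<e^c$ and the top eigenpairs of $\Gamma_Q$ satisfy

$$
\Big\|\Gamma_P-\sum_{j\le k}\lambda_j\,v_j\otimes v_j\Big\|_{\mathsf F}<\delta. \tag{9}
$$

*Step 3: A transferable statistic.* Choose $\tau>0$ with $2\tau\sum_j\lambda_j\le\delta^2$. Take it small enough that the intervals $[\lambda_j-\tau,\lambda_j+\tau]$ are disjoint and contain no other point of the spectrum of $\Gamma_Q$. Let $\chi_j$ be continuous and supported in the $j$-th interval, with $\chi_j(\lambda_j)=1$. Define

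$$
u_j=\chi_j(\hat S)x,\qquad e_j=\frac{u_j}{\|u_j\|},\qquad Z=\sum_{j\le k}\lambda_je_je_j^{\mathsf T},
$$

$$
\Psi=\min(1,\|u_1\|,\dots,\|u_k\|)\,\big(3\delta-\delta_\square(Z,W)\big)_+ ,
$$

with $\Psi=0$ if some $u_j$ vanishes. The statistic $\Psi$ is a bounded function of the empirical distribution of the rows of $[u_1,\dots,u_k]$. It is continuous on $\mathcal W_2$, because away from $\min_j\|u_j\|=0$ an optimal coupling makes the kernels $Z$ close in $L^2$.

For fixed $n$, Hölder's inequality bounds all moments of the entries of every probe, so Lemma 2 applies. Its conclusion extends to the $u_j$, since $\|\hat S\|=O_P(1)$ and each $\chi_j$ is a uniform limit of polynomials on compact intervals. Thus, $\lim_m\mathbb E\Psi$ exists along the whole sequence for each $n$ in our infinite set.

*Step 4: A lower bound.* Along the first subsequence, draw the $n$ samples from $Q_m$ and draw $x$ from $P_m$. As $m\to\infty$ and then $n\to\infty$, we have $\|\hat S-\Gamma_Q\|_{\mathsf F}\to0$ in probability. It follows that $\|u_j-\langle x,v_j\rangle v_j\|\to0$ in probability. Moreover, $(\langle x,v_j\rangle)_{j\le k}$ converges in distribution to its counterpart under $P$.

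By Lemma 4 and (9), there is $\eta\in(0,1)$, independent of $n$, with the following property. For large $n$ and then large $m$, with probability at least $\eta$ we have $\min_j\|u_j\|>\eta$ and $\delta_\square(Z,W)\le2\delta$. Undoing the reweighting gives

$$
\lim_m\mathbb E\Psi\ge\eta^2\delta\,(1+2\varepsilon)^{-n}. \tag{10}
$$

*Step 5: Comparison.* Since $\Psi\le3\delta$ and $1+2\varepsilon<e^c$, we can fix a large $n$ in our set for which (10) gives $\mathbb P(\Psi>0)>e^{-cn}$ for all large $m$. Take $m$ in the second subsequence. By (8), some outcome satisfies both $\Psi>0$ and $\|\hat S-S\|_{\mathsf F}\le\delta$.

At this outcome the $e_j$ are orthonormal and $\langle e_j,\hat Se_j\rangle\ge\lambda_j-\tau$. Using $\omega'\le\omega$ and (9), we obtain

$$
\|\hat S-Z/m\|_{\mathsf F}^2\le\|\hat S\|_{\mathsf F}^2-\sum_j\lambda_j^2+2\tau\sum_j\lambda_j\le(\omega+2\delta)^2-(\omega-\delta)^2+\delta^2 .
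$$

The right side is $O(\delta)$. Thus, $C_m$ is within $O(\sqrt\delta)$ of $Z$ in cut distance, while $Z$ is within $3\delta$ of $W$. Letting $m\to\infty$ and then $\delta\to0$ gives $\delta_\square(W,W')=0$. ∎

**Proof of Theorem 2(b).** Overlay the step functions $U$ and $U'$ of two matrices $C_m$ and $C_{m'}$ by any coupling. Both are positive semidefinite operators of trace one, so

$$
\|U-U'\|_{L^2}^2\le2\|U-U'\|_{\mathrm{op}}=O\big(\|U-U'\|_\square^{1/4}\big).
$$

The last estimate is the standard four-cycle bound for bounded kernels [22]. The densities of $F$ in $U$ and $U'$ differ by at most $|E(F)|\,\|U-U'\|_{L^2}$. Hence, cut convergence implies convergence of all multigraph densities.

Lemma 1(iii) now gives transferability with $S$ in place of $\hat S$. The case $n\to\infty$ follows from $\mathbb E\|\hat S-S\|_{\mathsf F}^2\le2/(n-1)$.

For fixed $n$, Lemma 1 shows that the empirical distribution of the rows of $[x,x_1,\dots,x_n]$ converges in distribution in $\mathcal W_2(\mathbb R^{n+1})$. We have

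$$
\hat Sh=\frac1{n-1}\sum_{a=1}^n(x_a-\bar x)\langle x_a-\bar x,h\rangle .
$$

Under any coupling, this operation and the ReLU are continuous in $L^2$. Thus, $\hat y_m$ is a fixed continuous function of that empirical distribution, and it converges in distribution. ∎

## Appendix E: Proof of Theorem 3

**Construction.** Identify $\mathbb R^8$ with pairs of quaternions, and let $(u_1,u_2,u_3,u_4)=(1,\mathrm i,\mathrm j,\mathrm k)$. Define

$$
E_0(a,b)=(a,-b),\qquad E_i(a,b)=(u_ib,\bar u_ia),\quad i=1,\dots,4 .
$$

These are symmetric, traceless, pairwise anticommuting involutions, and $E_0E_1\cdots E_4=-I$. For each choice of sign, put $P_i=E_i\oplus(\pm E_i)$ on $\mathbb R^{16}$. These are the two Clifford systems of [19]. Let $\nu_\pm$ be the probability measure on the unit sphere with density proportional to

$$
\Theta(z)=\sum_{i=0}^4(z^{\mathsf T}P_iz)^2 .
$$

For each $m$, choose unit vectors $z_1,\dots,z_m$ whose empirical distributions converge to $\nu_+$ along even $m$ and to $\nu_-$ along odd $m$. Put $[C_m]_{ij}=z_i^{\mathsf T}z_j$. We may take $[x]_i=g^{\mathsf T}z_i$, with $g$ standard normal in $\mathbb R^{16}$.

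**The outputs agree.** Fix $g$. By induction over the layers, each column of a VNN on $S$ consists of the values at the $z_i$ of a continuous function on the sphere. Along each parity, these functions converge uniformly. Their limits are computed by the same network with input $z\mapsto g^{\mathsf T}z$ and operator

$$
(T_\pm f)(z)=\int z^{\mathsf T}z'\,f(z')\,d\nu_\pm(z').
$$

Let $w=(g^{\mathsf T}P_ig)_{i=0}^4$. An orthogonal change of basis in the span of the $P_i$ preserves $\Theta$ and the anticommutation relations. We may therefore assume that $w=(|w|,0,0,0,0)$. Write $g=\alpha_0e_++\beta_0e_-$ with $\alpha_0,\beta_0\ge0$, where $e_+$ and $e_-$ are unit eigenvectors of $P_0$ with eigenvalues $1$ and $-1$. Then

$$
\alpha_0^2+\beta_0^2=|g|^2,\qquad \alpha_0^2-\beta_0^2=|w| .
$$

Both coefficients are almost surely positive, since the polynomial $|g|^4-\Theta(g)$ has mean $288-160\ne0$ and so is not identically zero.

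Let $V=\operatorname{span}(e_+,e_-)$. For $i\ge1$, the matrix $P_i$ exchanges the eigenspaces of $P_0$, and $0=w_i=2\alpha_0\beta_0\,e_+^{\mathsf T}P_ie_-$. Hence, $P_iV\perp V$. Let $A_i$ be the compression of $P_i$ to $V^\perp$. All $A_i$ are traceless, $\operatorname{tr}A_0^2=14$, and $\operatorname{tr}A_i^2=12$ for $i\ge1$.

Write $z=h+y$, with $h=\alpha e_++\beta e_-$ and $y\in V^\perp$. Then

$$
\Theta(z)=(\alpha^2-\beta^2+y^{\mathsf T}A_0y)^2+\sum_{i=1}^4(2y^{\mathsf T}P_ih+y^{\mathsf T}A_iy)^2 .
$$

Average over $y$ on the sphere of radius $\sqrt{1-|h|^2}$ in $V^\perp$. The average of $\Theta$ depends only on $\alpha$, $\beta$ and the traces just listed. Thus, the law of $(\alpha,\beta)$ under $\nu_\pm$ depends on neither $g$ nor the sign.

The average of $y\,\Theta$ is a multiple of $\sum_{i\ge1}[(\operatorname{tr}A_i)P_ih+2A_iP_ih]$. This vanishes, because $\operatorname{tr}A_i=0$ and $P_i^2h=h\in V$. Thus, $\mathbb E_{\nu_\pm}[y\mid\alpha,\beta]=0$.

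It follows that $T_\pm$ maps any function $f(\alpha,\beta)$ to

$$
\alpha\,\mathbb E[\alpha'f(\alpha',\beta')]+\beta\,\mathbb E[\beta'f(\alpha',\beta')] ,
$$

where $(\alpha',\beta')$ has this common law. The input is $\alpha_0\alpha+\beta_0\beta$. So the limiting readout is the same function of $(|g|^2,|w|)$ for both signs.

The matrix $sI+\sum_i\theta_iP_i$ has eigenvalues $s\pm|\theta|$, each with multiplicity eight. Hence, the characteristic function of $(|g|^2,w)$ is also the same for both signs. This proves transferability on $S$. The case $n\to\infty$ follows as in Theorem 2(b).

**The graphons differ.** Define the operator $M_\pm$ on symmetric $16\times16$ matrices by the quadratic form $\int(z^{\mathsf T}Az)^2d\nu_\pm(z)$. Along each parity, the density of the cycle of length $J\ge3$ with all edges doubled converges to $\operatorname{tr}M_\pm^J$. It suffices to show that $M_+$ and $M_-$ have different spectra.

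Let $A$ be traceless with $\operatorname{tr}A^2=1$. Wick's formula gives $\mathbb E[(g^{\mathsf T}Ag)\Theta(g)]=0$. Hence, $I$ is an eigenvector of $M_\pm$, with eigenvalue $1/16$. Wick's formula also gives

$$
\mathbb E[(g^{\mathsf T}Ag)^2(g^{\mathsf T}P_ig)^2]=96+8(\operatorname{tr}AP_i)^2+16\operatorname{tr}(AP_iAP_i).
$$

Using $\mathbb E\Theta(g)=160$ and $\mathbb E|g|^8/\mathbb E|g|^4=440$, we obtain

$$
\int(z^{\mathsf T}Az)^2d\nu_\pm=\frac{480+8\sum_i(\operatorname{tr}AP_i)^2+16\sum_i\operatorname{tr}(AP_iAP_i)}{70400}\ \ge\ \frac1{176}.
$$

By the Cauchy–Schwarz inequality, equality holds exactly when $A$ anticommutes with every $P_i$. For the minus sign, the normalized matrix that swaps the two copies of $\mathbb R^8$ does so. For the plus sign, such an $A$ would anticommute with $P_0\cdots P_4=-I$, which is impossible. The smallest eigenvalues of $M_+$ and $M_-$ therefore differ.

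Thus, some density fails to converge. By the first paragraph of the proof of Theorem 2(b), $C_m$ does not converge in cut distance.

**The non-dense case.** In dimension $m=s^2$, take the block diagonal matrix with $s$ copies of $C_s$, and put $d=s$. Then $r\to\infty$, A1 holds with $K=1$, and A2 holds with $\kappa=1/16$. The densities equal those of $C_s$, so they do not all converge.

The readout on $S$ is an average of $s$ independent copies of the readout for $C_s$. These copies converge in distribution and have bounded second moments, so the average converges to a constant. If $\gamma_m\to0$, then along each parity Appendix B applies with $\gamma=0$, and (2) reduces to $\hat Sh\approx Sh$. The sequence is therefore transferable. ∎

## References

[1] S. Sihag, G. Mateos, C. McMillan, and A. Ribeiro, "coVariance neural networks," *NeurIPS*, 2022.

[2] S. Sihag, G. Mateos, C. T. McMillan, and A. Ribeiro, "Transferability of coVariance neural networks and application to interpretable brain age prediction using anatomical features," arXiv:2305.01807, 2023.

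[3] L. Ruiz, L. F. O. Chamon, and A. Ribeiro, "Graphon neural networks and the transferability of graph neural networks," *NeurIPS*, 2020.

[4] S. Maskey, R. Levie, and G. Kutyniok, "Transferability of graph neural networks: an extended graphon approach," arXiv:2109.10096, 2021.

[5] T. Le and S. Jegelka, "Limits, approximation and size transferability for GNNs on sparse graphs via graphops," arXiv:2306.04495, 2023.

[6] E. Levin, Y. Ma, M. Díaz, and S. Villar, "On transferring transferability: Towards a theory for size generalization," arXiv:2505.23599, 2025.

[7] S. Sihag, A. Cavallo, E. Isufi, G. Mateos, and A. Ribeiro, "Learning with covariance matrices: Principal component analysis meets learning with graphs," arXiv:2609.10490, 2026.

[8] S. Sihag, A. Cavallo, Y. Zhu, E. Isufi, G. Mateos, and A. Ribeiro, "Transferability of spatiotemporal coVariance neural networks for multiscale fMRI analysis," arXiv:2612.04584, 2026.

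[9] A. Cavallo, Z. Gao, and E. Isufi, "Sparse covariance neural networks," arXiv:2410.01669, 2024.

[10] J. Böker, R. Levie, N. Huang, S. Villar, and C. Morris, "Fine-grained expressivity of graph neural networks," arXiv:2306.03698, 2023.

[11] D. Herbst and S. Jegelka, "Higher-order graphon neural networks: Approximation and cut distance," arXiv:2503.14338, 2025.

[12] R. Abboud, İ. İ. Ceylan, M. Grohe, and T. Lukasiewicz, "The surprising power of graph neural networks with random node initialization," *IJCAI*, 2021.

[13] R. R. Nerem, M. Black, A. Vasileiou, C. Morris, and Y. Wang, "The expressive power of random-feature MPNNs across graph sizes," arXiv:2610.12809, 2026.

[14] C. Kanatsoulis and A. Ribeiro, "Counting graph substructures with graph neural networks," *ICLR*, 2024.

[15] P. E. Frenkel, "Convergence of graphs with intermediate density," arXiv:1602.05937, 2016.

[16] N. Gorini, C. Jones, D. Kunisky, and L. Pesenti, "Universality of first-order methods on random and deterministic matrices," arXiv:2604.11729, 2026.

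[17] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Communications in Mathematical Physics*, vol. 325, 2014.

[18] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Transactions on Information Theory*, vol. 57, 2011.

[19] D. Ferus, H. Karcher, and H.-F. Münzner, "Cliffordalgebren und neue isoparametrische Hyperflächen," *Mathematische Zeitschrift*, vol. 177, 1981.

[20] P. J. Bickel and E. Levina, "Covariance regularization by thresholding," *Annals of Statistics*, vol. 36, 2008.

[21] C. Borgs, J. T. Chayes, L. Lovász, V. T. Sós, and K. Vesztergombi, "Convergent sequences of dense graphs I," *Advances in Mathematics*, vol. 219, 2008.

[22] L. Lovász, *Large Networks and Graph Limits*. American Mathematical Society, 2012.

[23] R. Arora, A. Basu, P. Mianjy, and A. Mukherjee, "Understanding deep neural networks with rectified linear units," *ICLR*, 2018.

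[24] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[25] I. F. Pinelis and A. I. Sakhanenko, "Remarks on inequalities for large deviation probabilities," *Theory of Probability and Its Applications*, vol. 30, 1986.
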